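\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Ahat}{\widehat{A}}
\DeclareMathOperator{\Sol}{Sol}

\title{Decidable Fragments of the Theory of Smooth Functions with Function Quantifiers and Linear Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratschan proved that satisfiability is decidable for quantifier-free formulas that combine polynomial arithmetic with the evaluation and differentiation of unknown smooth functions. We extend this language by arbitrarily alternating quantifiers over numbers and functions, and by linear constant-coefficient partial differential equations imposed on all of $\RR^n$. Outside these equations, the points at which functions are evaluated must contain no bound variables. We prove that satisfiability is decidable in two cases: if the differential operators are weighted homogeneous, in which case their coefficients may be quantified too, and if all coefficients and evaluation points are rational constants. With neither restriction it is undecidable. We also classify all fixed systems with rational coefficients and zero right-hand sides. According to a computable algebraic criterion, quantifier-free satisfiability modulo the system is decidable, equivalent to the existential theory of the real exponential field, or undecidable. None of these results assumes robustness.
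\end{abstract}

\section{Introduction}

Decision procedures for real arithmetic reason about numbers, but in many scientific models the unknowns are functions and the laws are differential equations. Ratschan~\cite{Ratschan} introduced a first-order language for such unknowns, with variables for smooth functions, partial derivatives, and evaluation at points. He proved that its quantifier-free fragment with polynomial arithmetic is decidable. For formulas with quantifiers over numbers, he gave an algorithm that confirms satisfiability whenever some model survives all small perturbations. Neither result covers an exact law such as the heat equation: stating it takes universal quantifiers, and arbitrarily small perturbations violate it. Alternating quantifiers over functions are not covered either. This paper extends the decidability theorem in both directions.

As additional atoms we allow linear partial differential equations with constant coefficients and polynomial right-hand sides, imposed on all of $\RR^n$. We then close under connectives and quantifiers of all sorts. Such a formula is \emph{anchored} if, outside the equations, the points at which functions are evaluated contain no bound variables. Arithmetic is polynomial throughout. The results are as follows:
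\begin{itemize}
\item Satisfiability is decidable for anchored formulas whose differential operators are homogeneous with respect to common positive weights (Theorem~\ref{thm:hom}). The coefficients of the operators may be quantified variables. This class contains all quantifier-free formulas, and it admits the Laplace, wave, heat and Stokes equations.
\item For every fixed system with rational coefficients and zero right-hand sides, we determine whether quantifier-free satisfiability modulo the system reduces to the theory of real closed fields, is equivalent to the existential theory of the real exponential field, or is undecidable (Theorem~\ref{thm:class}). Ratschan's theorem is the case of the empty system.
\item Without any homogeneity assumption, satisfiability is decidable for anchored formulas whose coefficients and evaluation points are rational constants (Theorem~\ref{thm:rat}).
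\item Suppose a formula with arbitrary scalar quantifiers is conjoined with weighted homogeneous equations and a quantifier-free formula. Satisfiability can still be confirmed if some model is robust against just those perturbations that preserve the latter two parts (Theorem~\ref{thm:comb}).
\item The homogeneous fragment becomes undecidable if one adds bound variables in evaluation points, coefficients that depend on the position, boundary conditions, or differential inequalities (Proposition~\ref{prop:limits}).
\end{itemize}
For example, the classification shows that quantifier-free reasoning about solutions of the Helmholtz equation $\Delta X+X=0$ is undecidable in dimension one and decidable in every higher dimension. Our concern is decidability, and we give no complexity bounds.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:syntax} defines the fragments, and Section~\ref{sec:linear} collects what we need about linear systems. Section~\ref{sec:hom} treats homogeneous operators, and Section~\ref{sec:general} treats general ones. Section~\ref{sec:comb} combines exact equations with robust constraints. Section~\ref{sec:discussion} discusses the limits of the fragments, and Section~\ref{sec:conclusion} concludes.

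\section{Related Work}
\label{sec:related}

The closest work is~\cite{Ratschan}. Its decision procedure treats a function and its derivatives as uninterpreted symbols, which is justified because their values at finitely many points can be prescribed freely. A differential equation couples these values, sometimes across different points, and we have to compute that coupling.

For functions of one argument, Friedman and Seress decided some short quantifier prefixes with a single function symbol; see the survey~\cite{COS}. Another line of work treats unquantified formulas with predicates for comparison, monotonicity, convexity and derivative bounds on intervals~\cite{CCG,COS,BCCOS}. Those languages are incomparable with ours: they have inequalities on intervals, but neither partial derivatives nor alternating function quantifiers. Solovay, Arthan and Harrison~\cite{SAH} decide two-sorted theories of real vector spaces and inner product spaces. Like them, we eliminate a vector quantifier by describing a tuple of vectors through finitely many real numbers.

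For ordinary differential equations there are approximate decision procedures~\cite{GKC}, recent completeness results for robust properties~\cite{AP}, and exact procedures for special linear systems~\cite{LPY}. The use of the Lindemann--Weierstrass theorem as a zero test is familiar from the study of linear systems~\cite{COW}.

Our analytic input is the theory of constant-coefficient systems due to Ehrenpreis, Malgrange and Palamodov~\cite{Hormander}. Oberst~\cite{Oberst} developed it into a duality between modules and solution spaces, and~\cite{AHS} gives a computational account. This theory eliminates unknown functions from a conjunction of equations. Negated equations over a fixed ring of operators are the subject of Baur--Monk elimination for modules~\cite{Baur}, whose coset argument we adapt in Section~\ref{sec:rat}. These methods do not handle polynomial constraints on point values, variable points, or quantified coefficients.

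Kergin~\cite{Kergin} constructed polynomial interpolants that preserve homogeneous differential equations. Projectors with this property correspond to sequences of functionals~\cite{CF,Petersson}. Our Lemma~\ref{lem:taylor} is a weighted version of this construction. Its degree bound comes from an ascending chain argument of the kind studied in~\cite{NY}. Interpolation under particular side conditions, such as vanishing divergence, appears in~\cite{NW}. We know of no earlier decision procedure for the fragments below, and of no earlier version of the classification.

\section{Formal Syntax and Semantics}
\label{sec:syntax}

We use the function-algebraic language of~\cite{Ratschan}. Scalar variables, written in lowercase, range over $\RR$. Function variables of arity $n\geq 1$, written in uppercase, range over the smooth functions $\RR^n\to\RR$. Scalar terms are built from rational constants and scalar variables by $+$, $\times$, and \emph{app-terms} $\partial^\beta X(t_1,\dots,t_n)$, where $\beta\in\NN_0^n$ and the $t_i$ are scalar terms. We call $(t_1,\dots,t_n)$ the \emph{point} of the app-term. Atomic formulas compare scalar terms by $=$, $<$ or $\leq$. Variables of every sort may be quantified, and bound variables are renamed apart. All symbols have their standard meaning. A formula is \emph{satisfiable} if some assignment to its free variables makes it true.

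\begin{definition}
A \emph{differential identity} is a formula
\[
\forall x_1\dots x_n\;.\;\sum_{i,\beta}c_{i\beta}\,\partial^\beta X_i(x)=\sum_\gamma p_\gamma x^\gamma ,
\]
where the sums are finite and the $c_{i\beta}$ and $p_\gamma$ are scalar terms not containing $x_1,\dots,x_n$. We abbreviate it by $\sum c_{i\beta}\partial^\beta X_i\equiv p$, and call the $c_{i\beta}$ its \emph{coefficients}.

Consider a formula built from atomic formulas and differential identities by connectives and quantifiers. Its \emph{anchors} are the points of all its app-terms, except for the displayed points $x$ in the identities. The formula is \emph{anchored} if no bound variable of any sort occurs in an anchor.
\end{definition}

Thus a bound function may be evaluated at an anchor, and a bound scalar may be a coefficient. Free function variables may be nested arbitrarily.

\begin{definition}
An anchored formula is \emph{homogeneous} if there are a vector $w$ of positive integer weights for each arity, and an integer $\deg X$ for each function variable $X$, such that within each identity the number $w\cdot\beta+\deg X_i$ is the same for all summands on the left-hand side.
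\end{definition}

Right-hand sides are not restricted. Linear programming decides whether such weights and degrees exist, and finds them. Every quantifier-free formula is anchored and homogeneous.

An anchored formula is in \emph{normal form} if it has no free function variables, its anchors and coefficients contain no app-terms, its identities have right-hand side zero, and its function variables all have the same arity.

\begin{lemma}
\label{lem:normal}
From an anchored formula $\phi$ with free function variables $\bar X$ one can compute a formula $\phi'$ in normal form, with additional free scalar variables $\bar y$, such that $\exists\bar X\,\phi$ is equivalent to $\exists\bar y\,\phi'$. If $\phi$ is homogeneous, so is $\phi'$. If all anchors and coefficients of $\phi$ are rational constants, so are those of $\phi'$.
\end{lemma}

\begin{proof}
An app-term $t$ inside an anchor contains only free variables. Working from the inside out, replace it by a fresh free variable $y$ and conjoin $y=t$ to the whole formula. If a coefficient $t$ contains an app-term, replace it by a fresh variable $c$, and the resulting identity $\iota$ by $\exists c\;.\;c=t\wedge\iota$. Replace an identity $L\equiv p$ whose right-hand side has formal degree $d$ by
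\[
\exists Z\;.\;L-Z\equiv0\;\wedge\bigwedge_{|\gamma|=d+1}\partial^\gamma Z\equiv 0\;\wedge\bigwedge_{|\gamma|\leq d}\partial^\gamma Z(0)=\gamma!\,p_\gamma .
\]
In the homogeneous case, $Z$ gets the common degree of the summands of $L$. Quantify $\bar X$ existentially. Finally, let $n$ be the sum of the different arities, and give each arity its own block of coordinates of $\RR^n$. Replace each function variable by an $n$-ary one, restrict its quantifier by $\partial_iX\equiv0$ for all $i$ outside its block, and pad the anchors with zeros.
\end{proof}

\section{Linear Systems}
\label{sec:linear}

This section recalls classical material in the form in which we use it. For the commutative algebra, including Gr\"obner bases, see~\cite{Eisenbud}.

Let $\KK$ be $\RR$ or $\CC$, and let $A=\KK[\xi_1,\dots,\xi_n]$. A row $f\in A^q$ acts on a tuple $u$ of smooth $\KK$-valued functions on $\RR^n$ by $fu=\sum_if_i(\partial)u_i$. For a submodule $N\subseteq A^q$, let $\Sol(N)$ be the space of all $u$ with $fu=0$ for every $f\in N$. Function spaces carry the topology of uniform convergence of each derivative on compact sets. The complex solutions of a real system are the tuples whose real and imaginary parts are solutions. We use this without further comment to pass between the two fields.

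\begin{fact}[Ehrenpreis, Malgrange, Palamodov; see {\cite[Section~7.6]{Hormander}}]
\label{fact:emp}
\leavevmode
\begin{enumerate}[(a)]
\item Let $N\subseteq A^q\oplus A^{q'}$ be a submodule. For a $q$-tuple $u$ there is a $v$ with $(u,v)\in\Sol(N)$ if and only if $u\in\Sol(N\cap A^q)$.
\item For $\KK=\CC$, the solutions of the form $g(x)e^{z\cdot x}$, with $z\in\CC^n$ and $g$ a tuple of polynomials, span a dense subspace of $\Sol(N)$.
\end{enumerate}
\end{fact}

Part (a) is the statement that $P_2v=-P_1u$ is solvable exactly if $sP_1u=0$ for all rows $s$ with $sP_2=0$.

For the rest of this section let $\KK=\CC$. The \emph{symbol} of a continuous linear functional $\Lambda$ on $q$-tuples of smooth functions is the row $E$ of entire functions $E_i(\xi)=\Lambda(e^{\xi\cdot x}e_i)$, where $e_i$ is the $i$-th unit vector. For example, $u\mapsto(fu)(a)$ has symbol $e^{a\cdot\xi}f$. For $z\in\CC^n$, let $\Ahat_z=\CC[[\xi-z]]$, with maximal ideal $\mm_z$. This ring is flat over $A$, and contains the entire functions by Taylor expansion.

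\begin{lemma}
\label{lem:dual}
Let $N\subseteq A^q$ be a submodule, and let $\Lambda$ have symbol $E$.
\begin{enumerate}[(a)]
\item For fixed $z$, the functional $\Lambda$ vanishes on all solutions $g(x)e^{z\cdot x}$ if and only if $E\in\Ahat_zN$.
\item $\Lambda$ vanishes on $\Sol(N)$ if and only if $E\in\Ahat_zN$ for all $z$.
\item If $f\in A^q$ and $(fu)(0)=0$ for all $u\in\Sol(N)$, then $f\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u=g(x)e^{z\cdot x}$ and $H\in\Ahat_z^q$, put $\langle H,u\rangle=\sum_i(g_i(\partial)H_i)(z)$. Differentiating the definition of the symbol gives $\Lambda u=\langle E,u\rangle$. In particular, $(fu)(0)=\langle f,u\rangle$. Since $fu$ is analytic, $u$ is a solution exactly if it is orthogonal to $N$. The pairing is perfect between $\Ahat_z^q/\mm_z^k\Ahat_z^q$ and the space of all $u$ with $\deg g<k$. So $\Lambda$ vanishes on the solutions in that space exactly if $E\in\Ahat_zN+\mm_z^k\Ahat_z^q$. Krull's intersection theorem gives (a), and Fact~\ref{fact:emp}(b) then gives (b). Part (c) follows because an element of $A^q/N$ that vanishes in the completion at every maximal ideal is zero.
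\end{proof}

Positive integer weights $w$ and degrees $d_1,\dots,d_q\in\NN_0$ define a grading of $A^q$ in which $\xi^\beta e_i$ has degree $w\cdot\beta+d_i$. For a graded subspace $M$, we write $M_k$ and $M_{\leq k}$ for its parts of degree $k$ and of degree at most $k$. They are finite-dimensional.

\begin{lemma}
\label{lem:graded}
Let $N$ be graded. If all homogeneous components of the Taylor series of $E$ at $0$ lie in $N$, then $\Lambda$ vanishes on $\Sol(N)$. Moreover, the polynomial solutions are dense in $\Sol(N)$.
\end{lemma}

\begin{proof}
The sum of the components converges to $E$ locally uniformly on $\CC^n$, together with all derivatives. For all $z$ and $k$, the image of $N$ in the finite-dimensional space $\Ahat_z^q/\mm_z^k\Ahat_z^q$ is closed, so it contains the image of $E$. Hence $E\in\Ahat_zN$, and Lemma~\ref{lem:dual}(b) applies.

If $\Lambda$ vanishes on the polynomial solutions, then $E\in\Ahat_0N$ by Lemma~\ref{lem:dual}(a). Since $N$ has homogeneous generators, all components of $E$ lie in $N$. So $\Lambda$ vanishes on $\Sol(N)$, and density follows from the Hahn--Banach theorem.
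\end{proof}

\section{Homogeneous Case}
\label{sec:hom}

The following formulas are anchored and homogeneous:
\begin{itemize}
\item $\partial_2X-c\,\partial_1^2X\equiv0\wedge c>0\wedge X(0,t)=1\wedge X(X(1,t),2t)^2\leq c$. This constrains a solution of the heat equation with unknown diffusivity at unknown points. The weights are $(1,2)$.
\item $\exists Y\;.\;\partial_1Y-X\equiv0\wedge Y(b)-Y(a)=y$. This says that $y=\int_a^bX$. Integrals over boxes can be defined in the same way.
\item $\forall X_1X_2\,\exists Y Z\;.\;\partial_1Y-\partial_2Z-X_1\equiv0\wedge\partial_2Y+\partial_1Z-X_2\equiv0$. This is the Helmholtz decomposition in the plane.
\item $\forall c_1c_2\;.\;c_1\partial_1X+c_2\partial_2X\equiv0\Rightarrow c_1^2+c_2^2=0$. This says that there is no direction in which $X$ is constant. It excludes infinitely many equations at once.
\end{itemize}

\begin{theorem}
\label{thm:hom}
From a homogeneous anchored formula $\phi$ with free function variables $\bar X$ one can compute a quantifier-free formula of the language of ordered rings that is equivalent to $\exists\bar X\,\phi$. In particular, satisfiability of homogeneous anchored formulas is decidable.
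\end{theorem}

The idea is to record two pieces of information about a tuple of functions: which homogeneous equations of bounded degree it satisfies, and finitely many numbers that play the role of Taylor coefficients. In Subsection~\ref{sec:taylor} we choose these numbers so that they determine the values at the anchors exactly. In Subsection~\ref{sec:elim} we determine how the record can change when a function is added to the tuple. Throughout this section, $A=\RR[\xi]$ is graded by fixed weights $w$.

\subsection{A Taylor Formula Without Remainder}
\label{sec:taylor}

For $a\in\RR^n$ let $T_k(a)=\sum_{w\cdot\beta=k}a^\beta\xi^\beta/\beta!\in A$, which is zero for $k<0$. The Taylor series of a function $g$ at the origin, evaluated at $a$, is $\sum_k(T_k(a)g)(0)$. For finitely many points $a$, we can make a truncation of this series exact by replacing evaluation at the origin with other functionals.

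\begin{lemma}
\label{lem:taylor}
From $w$, $r$ and $D$ one can compute a number $K$ with the following property. For all $a_1,\dots,a_r\in\RR^n$ there are linear functionals $\mu_0,\mu_1,\dots$ on the space of real smooth functions such that $\mu_k(1)=1$ for all $k$, and
\begin{equation}
\label{eq:taylor}
g(a_j)=\sum_{k<K}\mu_k\bigl(T_{k-d}(a_j)\,g\bigr)
\end{equation}
for all smooth $g$, all $1\leq j\leq r$ and all $0\leq d\leq D$.
\end{lemma}

\begin{proof}
Take the free $A$-module with basis vectors $e_{jd}$ of degree $d$, for $1\leq j\leq r$ and $0\leq d\leq D$. Put $E_k=\sum_{j,d}T_{k-d}(a_j)e_{jd}$. This row is homogeneous of degree $k$, and
\begin{equation}
\label{eq:gen}
\sum_ks^kE_k=\sum_{j,d}s^d\exp\Bigl(\sum_ia_{ji}\xi_is^{w_i}\Bigr)e_{jd}.
\end{equation}

We first compute a $K$, independent of the points, such that every $E_k$ lies in $\sum_{l<K}AE_l$. Let $B$ be the polynomial ring over $\QQ$ in $s$ and new variables $b_{ji}$. On the free $B$-module with basis $e_{jd}$, define an additive map by
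\[
\delta(he_{jd})=\Bigl(\frac{\partial h}{\partial s}+h\sum_iw_ib_{ji}s^{w_i-1}\Bigr)e_{jd},
\]
and let $\omega=\sum_{j,d}s^de_{jd}$. Since $B$ is Noetherian, there is a $K$ with $\delta^K\omega\in\sum_{l<K}B\,\delta^l\omega$. We find one by successive membership tests. By the rule $\delta(hm)=(\partial h/\partial s)m+h\,\delta m$, this submodule is stable under $\delta$, and so contains every $\delta^k\omega$. Differentiating \eqref{eq:gen} $k$ times shows that the substitution $s\mapsto0$, $b_{ji}\mapsto a_{ji}\xi_i$ sends $\delta^k\omega$ to $k!E_k$. Hence $K$ is as required.

Let $N$ be generated by the rows $\xi_iE_l$ with $l<K$. A tuple $u=(u_{jd})$ lies in $\Sol(N)$ exactly if $E_lu$ is constant for all $l<K$. For $k\geq K$ we can write $E_k=\sum_{l<K}h_lE_l$ with $h_l$ homogeneous of degree $k-l>0$, so $E_k\in N$. The functional
\[
u\mapsto\sum_{j,d}u_{jd}(a_j)-\sum_{k<K}(E_ku)(0)
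\]
has symbol $\sum_{k\geq K}E_k$. By Lemma~\ref{lem:graded} it vanishes on $\Sol(N)$. Consequently, if $E_ku+c_k=0$ for all $k<K$, with constants $c_k$, then $\sum_{j,d}u_{jd}(a_j)+\sum_kc_k=0$. Therefore
\[
(E_ku+c_k)_{k<K}\;\mapsto\;\sum_{j,d}u_{jd}(a_j)+\sum_{k<K}c_k
\]
is a well-defined linear functional on a subspace of the $K$-tuples of smooth functions. Extend it linearly to all $K$-tuples, and let $\mu_0,\dots,\mu_{K-1}$ be its components. Taking $u=0$ gives $\mu_k(1)=1$. Taking $c=0$ and a tuple $u$ whose only non-zero component is $u_{jd}=g$ gives \eqref{eq:taylor}. For $k\geq K$, let $\mu_k$ be evaluation at $0$.
\end{proof}

The functionals need not be continuous or computable. The algorithm will use only the number $K$.

\subsection{Eliminating a Function Quantifier}
\label{sec:elim}

Fix any linear functionals $\mu_k$ with $\mu_k(1)=1$. Let $u$ be a $q$-tuple of real smooth functions, where $q\geq0$, and let $F=A^q$ be graded by given non-negative degrees. Let $R(u)\subseteq F$ be the span of all homogeneous $f$ with $fu=0$. It is a graded submodule. Define a linear form $J(u)$ on $F$ by
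\[
J(u)(f)=\mu_k(fu)\qquad\text{for }f\in F_k .
\]
It vanishes on $R(u)$.

\begin{definition}
The \emph{$D$-profile} of $u$ is the pair consisting of $R(u)_{\leq D}$ and the restriction of $J(u)$ to $F_{\leq D}$.
\end{definition}

We code a profile by finitely many real numbers, using the monomial basis: the entries of the orthogonal projection onto the subspace, and the values of the form.

Now let $F'=F\oplus Ae$, where $e$ has degree $d\geq0$. For $f\in F'$ and a smooth function $v$, we write $f(u,v)$ for the action of $f$ on the tuple $(u,v)$. Fix $D\geq 0$, and put
\[
b=1+\dim F'_{\leq D},\qquad D_1=D+b\max_iw_i .
\]

\begin{lemma}
\label{lem:extend}
Let $R'$ be a graded subspace of $F'_{\leq D}$, let $J'$ be a linear form on $F'_{\leq D}$, and let $N$ be the submodule generated by $R'$. Call a homogeneous $f\in F'_{\leq D}\setminus R'$ \emph{critical} if $(N+Af)\cap F\subseteq R(u)$. Then $(R',J')$ is the $D$-profile of $(u,v)$ for some smooth $v$ if and only if $N\cap F\subseteq R(u)$ and there is a linear form $J''$ on $F'_{\leq D_1}$ such that
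\begin{enumerate}[(i)]
\item $J''$ extends $J'$, agrees with $J(u)$ on $F_{\leq D_1}$, and vanishes on $N_{\leq D_1}$;
\item there is no critical $f$ for which $J''$ vanishes on $(Af)_{\leq D_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the $\Leftarrow$ direction. By Fact~\ref{fact:emp}(a) there is a $v$ with $(u,v)\in\Sol(N)$. We correct $v$ by polynomials until $J(u,v)=J''$ on $F'_{\leq D_1}$.

The difference $\Gamma=J''-J(u,v)$ vanishes on $(N+F)_{\leq D_1}$. If $\Gamma\neq0$, let $k$ be the largest degree in which it is non-zero. Then $k\geq d$, and we put
\[
g=\sum_{w\cdot\beta=k-d}\Gamma(\xi^\beta e)\,\frac{x^\beta}{\beta!}.
\]
For $f\in F'_k$, the function $f(0,g)$ is the constant $\Gamma(f)$. For homogeneous $f$ of larger degree it is zero. For $f\in N_l$ with $l\leq k$, it is a weighted homogeneous polynomial of degree $k-l$. Its derivatives of that weighted order are the numbers $\Gamma(\xi^\beta f)=0$, so it is zero too. Thus $(u,v+g)\in\Sol(N)$. Since $\mu_k(1)=1$, replacing $v$ by $v+g$ makes $\Gamma$ vanish in all degrees from $k$ on. After finitely many steps, $\Gamma=0$.

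We now have $R'\subseteq R(u,v)$. Suppose a homogeneous $f\in F'_{\leq D}\setminus R'$ lies in $R(u,v)$. Then $N+Af\subseteq R(u,v)$. So $f$ is critical, and $J''$ vanishes on $(Af)_{\leq D_1}$, contrary to (ii). Hence $(u,v)$ has the profile $(R',J')$.

For the $\Rightarrow$ direction, let $v$ be given, and let $J$ be the restriction of $J(u,v)$ to $F'_{\leq D_1}$. As $N\subseteq R(u,v)$, we have $N\cap F\subseteq R(u)$, and $J$ satisfies (i). So does $J+\Gamma$, for every $\Gamma$ in the space $\Theta$ of forms that vanish on the graded subspace
\[
G=(N+F)_{\leq D_1}+F'_{\leq D}.
\]
We look for a $\Gamma\in\Theta$ such that $J+\Gamma$ satisfies (ii). Fix $k\leq D$. Call $f\in F'_k$ \emph{short} if $\xi^\beta f\in N+F$ whenever $k+w\cdot\beta>D_1$, and \emph{long} otherwise. The short elements form a linear subspace.

\emph{Short elements.} Let $L$ be the space of all $f\in F'_k$ such that $\partial^\beta(f(u,v))=0$ whenever $k+w\cdot\beta>D_1$. It contains $R'_k$. It also contains every short critical $f$. Indeed, Fact~\ref{fact:emp}(a) gives a $v'$ with $(u,v')\in\Sol(N+Af)$. Then $f(u,v)=f(0,v-v')$, and $(0,v-v')\in\Sol(N+F)$.

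For $f\in L\setminus R'_k$, the function $f(u,v)$ is a non-zero polynomial. One of its derivatives $\partial^\beta(f(u,v))$ is therefore a non-zero constant. For this $\beta$ we have $k+w\cdot\beta\leq D_1$ and $J(\xi^\beta f)\neq0$. Hence the linear map
\[
f\mapsto\bigl((J+\Gamma)(\xi^\beta f)\bigr)_{k+w\cdot\beta\leq D_1},
\]
which is well defined on $L/R'_k$ for every $\Gamma\in\Theta$, is injective for $\Gamma=0$. It remains injective for all sufficiently small $\Gamma$. For those $\Gamma$, no short critical $f$ of degree $k$ violates (ii).

\emph{Long elements.} Let $f$ be long, and choose $\xi^\beta f\notin N+F$ of degree greater than $D_1$. Multiply $f$ by the variables of $\xi^\beta$ one at a time. None of the intermediate products lies in the submodule $N+F$. Each step raises the degree by at most $\max_iw_i$, so at least $b$ of the products have degrees in $(D,D_1]$. These degrees are distinct and $G$ is graded, so those products are linearly independent modulo $G$. Thus the $\Gamma\in\Theta$ for which $J+\Gamma$ vanishes on $(Af)_{\leq D_1}$ form an affine subspace of codimension at least $b$, or the empty set.

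The set of all such pairs $(f,\Gamma)$ with $f\in F'_k$ long is semialgebraic. If it is non-empty, its dimension is at most $\dim F'_k+\dim\Theta-b<\dim\Theta$. So its projection to $\Theta$ is nowhere dense. Any sufficiently small $\Gamma$ outside the projections for $k=0,\dots,D$ gives (ii).
\end{proof}

To express this criterion in real arithmetic, we need a bound on the degrees of generators of $N\cap F$.

\begin{lemma}
\label{lem:formula}
From $w$, the degrees and $D$, one can compute a number $D'$ and a formula of ordered rings with the following property. For every choice of the $\mu_k$ and every $u$, the formula defines the set of $D$-profiles of the tuples $(u,v)$ in terms of the $D'$-profile of $u$.
\end{lemma}

\begin{proof}
We use Hermann's theorem~\cite{Hermann}; see also~\cite[Section~3]{Aschenbrenner}. It states that over any field, the module of polynomial solutions $(s_i)$ of an equation $\sum_is_ih_i=0$ is generated by solutions whose degree is bounded by a computable function of $n$ and $\max_i\deg h_i$.

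Let $M\subseteq F'$ be generated by homogeneous elements $f_i+h_ie$ of degree at most $D$, with $f_i\in F$. Then $M\cap F$ consists of the sums $\sum_is_if_i$ with $\sum_is_ih_i=0$. Hence it is generated in degrees at most $D_0$, for a computable $D_0$ that does not depend on $M$. So $M\cap F\subseteq R(u)$ is equivalent to $M\cap F_{\leq D_0}\subseteq R(u)_{\leq D_0}$. This applies to $M=N$ and to $M=N+Af$. Membership in a part of bounded degree of these modules is expressed by quantifying over finitely many real coefficients. With $D'=\max(D_0,D_1)$, the whole criterion of Lemma~\ref{lem:extend} is thus a first-order statement about $(R',J')$ and the $D'$-profile of $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
By Lemma~\ref{lem:normal} and Tarski's quantifier elimination~\cite{Tarski}, it suffices to translate a formula in normal form into an equivalent formula of ordered rings. Add a common constant to all degrees to make them non-negative. Let $a_1,\dots,a_r$ be the anchors. Apply Lemma~\ref{lem:taylor} with a $D$ that bounds $w\cdot\beta+\deg X$ for all app-terms $\partial^\beta X(a_j)$. For each value of the anchors, fix functionals $\mu_k$ as in that lemma, and take profiles with respect to them.

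We proceed by induction on subformulas $\psi$, treating identities as atoms. Let $u$ denote the values of the function variables in whose scope $\psi$ lies. We compute a number $D_\psi$ and a formula of ordered rings that expresses $\psi$ in terms of the scalar variables and the $D_\psi$-profile of $u$.
\begin{itemize}
\item Put $d=w\cdot\beta+\deg X_i$. By \eqref{eq:taylor}, the app-term $\partial^\beta X_i(a_j)$ has the value
\[
J(u)\Bigl(\sum_{k<K}T_{k-d}(a_j)\,\xi^\beta e_i\Bigr).
\]
This is an explicit polynomial in $a_j$ and the code of a profile, which settles atomic formulas.
\item An identity says that a homogeneous row, whose coefficients are polynomials in scalar variables, belongs to $R(u)$.
\item Connectives are translated directly, since lower profiles are definable from higher ones.
\item A bound scalar variable occurs in no anchor. So the functionals and the profile do not depend on it, and its quantifier can be kept.
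\item A function quantifier becomes a quantifier over the set of profiles defined in Lemma~\ref{lem:formula}.
\end{itemize}
The formulas produced do not depend on the chosen functionals. For the whole formula the tuple $u$ is empty, and only scalar variables remain.
\end{proof}

\section{General Constant Coefficients}
\label{sec:general}

Without homogeneity, transcendental functions can enter. The identity $\partial_1X+\partial_2X+X\equiv0$ implies $X(t,t)=e^{-t}X(0,0)$, and in one variable $\partial_1^2X+X\equiv0$ produces the sine function. We shall see that all transcendental relations between point values come from an ordinary differential equation that the system implies along a real direction.

Let $\Sigma$ be a finite conjunction of identities with rational coefficients and zero right-hand sides, in function variables $X_1,\dots,X_q$ of arity $n$. Let $A=\CC[\xi]$, and let $N\subseteq A^q$ be generated by the rows of $\Sigma$.

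\begin{definition}
A number $\lambda\in\CC$ is an \emph{exponent} of $\Sigma$ if, for some $a\in\RR^n$, multiplication by $a\cdot\xi-\lambda$ is not injective on $A^q/N$. The problem $\mathrm{SAT}(\Sigma)$ asks whether $\Sigma\wedge\phi$ is satisfiable, for a given quantifier-free formula $\phi$.
\end{definition}

\begin{theorem}
\label{thm:class}
Let $\Sigma$ be as above.
\begin{enumerate}[(1)]
\item If $\Sigma$ has no non-zero exponent, then $\mathrm{SAT}(\Sigma)$ is decidable, by reduction to the theory of real closed fields.
\item If all exponents are real and one is non-zero, then $\mathrm{SAT}(\Sigma)$ is many-one equivalent to the existential theory of $(\RR,+,\times,<,\exp)$.
\item If some exponent is not real, then $\mathrm{SAT}(\Sigma)$ is undecidable.
\end{enumerate}
One can compute from $\Sigma$ which case holds.
\end{theorem}

The theory in case (2) is decidable if Schanuel's conjecture holds~\cite{MW}. For a single equation $p(\partial)X\equiv0$ with $p\neq0$, the non-zero exponents come exactly from the factors $a\cdot\xi-\lambda$ of $p$ with real $a\neq0$ and $\lambda\neq 0$. Two examples:
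\begin{itemize}
\item The Helmholtz equation belongs to case (3) for $n=1$. It belongs to case (1) for $n\geq2$, where $\xi_1^2+\dots+\xi_n^2+1$ is irreducible.
\item The telegraph equation $(\partial_2+c)(\partial_2+c')X-\partial_1^2X\equiv0$, with rational $c,c'$, belongs to case (2) if $c=c'\neq0$, and to case (1) otherwise.
\end{itemize}

If the evaluation points are fixed, all three cases become decidable, even under quantifier alternation:

\begin{theorem}
\label{thm:rat}
Satisfiability is decidable for anchored formulas in which all anchors and all coefficients are rational constants.
\end{theorem}

Both proofs rest on a description of the point values that solutions can take.

\subsection{Interpolation by Solutions}

Take a reduced primary decomposition $N=\bigcap_lN_l$, with associated primes $\pp_l$ and their varieties $V_l\subseteq\CC^n$. It can be computed over the algebraic numbers~\cite{Rutman}, and remains a primary decomposition over $\CC$. Choose algebraic points $z_l\in V_l$ and a number $\nu$ with $\pp_l^\nu A^q\subseteq N_l$ for all $l$. Put
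\[
W_l=\{a\in\RR^n\mid a\cdot(\xi-z_l)\in\pp_l\},\qquad
S_l(a)=\sum_{i<\nu}\frac{(a\cdot(\xi-z_l))^i}{i!}.
\]
So $W_l$ is the space of real $a$ for which $a\cdot\xi$ is constant on $V_l$. Using normal forms modulo $\pp_l$, one computes a basis of $W_l$ with real algebraic entries. The zero divisors on $A^q/N$ are the elements of the $\pp_l$. Hence the exponents are exactly the numbers $a\cdot z_l$ with $a\in W_l$.

The next lemma is a classical and elementary relative of Ax's theorem~\cite{Ax}.

\begin{lemma}
\label{lem:indep}
Let $V\subseteq\CC^n$ be an irreducible variety, and suppose that $(b_i-b_j)\cdot\xi$ is non-constant on $V$ for $i\neq j$. Then the functions $e^{b_i\cdot\xi}$ on $V$ are linearly independent over the coordinate ring of $V$.
\end{lemma}

\begin{proof}
Choose a connected open subset $\Omega$ of the regular locus on which some of the $\xi_i$ form a coordinate system. The function field $\CC(V)$ embeds into the meromorphic functions on $\Omega$, and is closed under the coordinate derivatives. Suppose there is a non-trivial linear relation over $\CC(V)$, and take a shortest one. It has at least two terms. After renumbering and dividing by the first term, it reads $1+\sum_{i\geq2}g_ie^{\ell_i}=0$, with $g_i\neq0$ and $\ell_i=(b_i-b_1)\cdot\xi$. Its derivatives give shorter relations, which must be trivial. Hence $g_2e^{\ell_2}$ is a non-zero constant. Then $dg_2\wedge d\ell_2=0$, so $g_2$ and $\ell_2$ are algebraically dependent over $\CC$, and so are $e^{\ell_2}$ and $\ell_2$. As $\ell_2(\Omega)$ is open, the exponential function would be algebraic, a contradiction.
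\end{proof}

\begin{lemma}
\label{lem:interp}
Let $f_1,\dots,f_r\in A^q$ and $a_1,\dots,a_r\in\RR^n$. Then $\sum_j(f_ju)(a_j)=0$ holds for all $u\in\Sol(N)$ if and only if, for all $l$ and all $k\leq r$,
\[
m_{lk}:=\sum_{j:\;a_j-a_k\in W_l}e^{(a_j-a_k)\cdot z_l}\,S_l(a_j-a_k)\,f_j\;\in\;N_l .
\]
\end{lemma}

\begin{proof}
The functional has symbol $E=\sum_je^{a_j\cdot\xi}f_j$. By flatness, $\Ahat_zN=\bigcap_l\Ahat_zN_l$. So by Lemma~\ref{lem:dual}(b), the functional vanishes on $\Sol(N)$ exactly if $E\in\Ahat_zN_l$ for all $l$ and $z$.

Fix $l$, and let $C$ be a set of indices that represent the classes of the $a_j$ modulo $W_l$. Any prescribed index can be included in $C$. For $a\in W_l$, the function $e^{a\cdot\xi}-e^{a\cdot z_l}S_l(a)$ is an entire multiple of $(a\cdot(\xi-z_l))^\nu\in\pp_l^\nu$. Therefore, for every $z$,
\[
E-\sum_{k\in C}e^{a_k\cdot\xi}m_{lk}\in\Ahat_zN_l .
\]
This proves that the condition is sufficient.

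Conversely, assume $E\in\Ahat_zN_l$ for all $z$, and suppose that the classes $\bar m_k$ of the $m_{lk}$, $k\in C$, generate a non-zero submodule $M$ of $A^q/N_l$. By flatness, $\sum_{k\in C}e^{a_k\cdot\xi}\otimes\bar m_k=0$ holds in $\Ahat_z\otimes M$ for every $z$. The only associated prime of $M$ is $\pp_l$, so $M_{\pp_l}\neq0$. By Nakayama's lemma, $M$ has a non-zero homomorphism into the fraction field of $A/\pp_l$. Clearing denominators gives a non-zero homomorphism $h:M\to A/\pp_l$. Applying $h$ and evaluating at $z\in V_l$ yields
\[
\sum_{k\in C}h(\bar m_k)(z)\,e^{a_k\cdot z}=0\qquad\text{for all }z\in V_l .
\]
Not all $h(\bar m_k)$ are zero, which contradicts Lemma~\ref{lem:indep}.
\end{proof}

For rows $f=(f_1,\dots,f_r)$ with rational coefficients and points $a=(a_1,\dots,a_r)$, define the \emph{value space}
\[
U(N,f,a)=\bigl\{\bigl((f_ju)(a_j)\bigr)_{j\leq r}\;\big|\;u\in\Sol(N)\text{ real}\bigr\}\subseteq\RR^r .
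\]

\begin{corollary}
\label{cor:values}
From $\Sigma$ and $f$ one can compute a formula of ordered rings that expresses $v\in U(N,f,a)$ in terms of $v$, $a$, and the real and imaginary parts of the numbers $e^{(a_j-a_k)\cdot z_l}$. Its truth value depends only on those of these numbers for which $a_j-a_k\in W_l$.
\end{corollary}

\begin{proof}
The value space is a linear subspace, so $v$ belongs to it exactly if $y\cdot v=0$ for every $y\in\RR^r$ that annihilates it. Lemma~\ref{lem:interp}, applied to the rows $y_jf_j$, describes these $y$. Distinguish cases according to which differences $a_j-a_k$ lie in which $W_l$. The rows $m_{lk}$ have bounded degree, so reduction modulo a Gr\"obner basis of $N_l$ turns $m_{lk}\in N_l$ into finitely many linear equations on the coefficients of $m_{lk}$. The constants involved are algebraic, so their real and imaginary parts are definable.
\end{proof}

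\subsection{Classification of Systems}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The map $a\mapsto a\cdot z_l$ is $\RR$-linear. So evaluating it on a basis of each $W_l$ shows which case holds.

For the upper bounds, replace the app-terms of $\phi$ by fresh scalar variables $v_j$, from the inside out. Every point becomes a tuple of polynomials in scalar variables. Then $\Sigma\wedge\phi$ is satisfiable exactly if the resulting formula is satisfiable together with the condition that the $v_j$ belonging to $X_1,\dots,X_q$ form a vector of the corresponding value space. Each further function variable of $\phi$ contributes such a condition for the empty system, whose only exponent is $0$. Now apply Corollary~\ref{cor:values}. Whenever $a_j-a_k\in W_l$, the number $(a_j-a_k)\cdot z_l$ is an exponent. In case (1), we may therefore replace all the exponentials by $1$. In case (2), we may replace them by $\exp((a_j-a_k)\cdot\operatorname{Re}z_l)$. If we first eliminate the quantifiers from the formula of the corollary, the result is an existential sentence.

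For the lower bounds, choose $l$ and a real algebraic $a\in W_l$ such that $\lambda=a\cdot z_l$ is non-zero in case (2), and non-real in case (3). There is a row $m\notin N$ with $(a\cdot\xi-\lambda)m\in N$. The module of all rows with the latter property is defined over the algebraic numbers, so we can choose $m$ with algebraic coefficients. For every solution $u$, the complex-valued function $g=mu$ satisfies $(a\cdot\partial)g=\lambda g$, and hence $g(ta)=e^{\lambda t}g(0)$. By Lemma~\ref{lem:dual}(c), some solution has $g(0)\neq0$. Taking its real or imaginary part gives a real solution $u^*$ with this property.

The condition
\[
g(0)\neq0\;\wedge\;g(ta)=(y_1+iy_2)\,g(0)
\]
can be written as a quantifier-free formula, by separating real and imaginary parts and specifying the algebraic constants through extra variables. Together with $\Sigma$, it implies $y_1+iy_2=e^{\lambda t}$. Conversely, the single solution $u^*$ satisfies it for all triples $(t,y_1,y_2)$ with $y_1+iy_2=e^{\lambda t}$. So an instance of $\mathrm{SAT}(\Sigma)$ can impose any finite number of such relations.

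In case (2), $\lambda$ is real and non-zero, so this reduces the existential theory of the real exponential field to $\mathrm{SAT}(\Sigma)$. In case (3), $e^{\lambda t}$ is real exactly if $t\operatorname{Im}\lambda\in\pi\ZZ$. Requiring that $e^{\lambda t_0}$ be real and $3<t_0\operatorname{Im}\lambda<4$ forces $t_0\operatorname{Im}\lambda=\pi$. Then $y$ is an integer exactly if $e^{\lambda yt_0}$ is real. So solvability of polynomial equations over $\ZZ$, which is undecidable~\cite{Matiyasevich}, reduces to $\mathrm{SAT}(\Sigma)$.
\end{proof}

\subsection{Rational Anchors}
\label{sec:rat}

Suppose that $X$ is fixed and that a linear system in $(X,Y)$ has a solution $Y$. The point values of all its solutions then form a coset of a value space. Thus one solution is enough to describe all of them, and this will turn universal function quantifiers into existential ones.

\begin{proof}[Proof of Theorem~\ref{thm:rat}]
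By Lemma~\ref{lem:normal} we may assume normal form. Since the anchors are constants, we may also quantify the free scalar variables existentially, and so obtain a sentence. In this proof $A=\RR[\xi]$. All rows have rational coefficients, and the modules and dimensions below are computed with Gr\"obner bases over $\QQ$.

A \emph{scalar formula} is a formula of ordered rings with constants for the real numbers of the form $\sum_ic_ie^{\gamma_i}$, where the $c_i$ and $\gamma_i$ are complex algebraic. By the Lindemann--Weierstrass theorem~\cite[Theorem~1.4]{Baker}, such a sum with distinct $\gamma_i$ is zero only if all $c_i$ are zero. So we can test these constants for zero, and find the sign of a non-zero one by approximation. They form a ring, and hence Tarski's quantifier elimination decides scalar sentences. By Corollary~\ref{cor:values}, we can compute a scalar formula for every value space at rational points.

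A \emph{basic formula}, in a tuple $X$ of $q$ function variables and a tuple $y$ of scalar variables, has the form
\begin{equation}
\label{eq:basic}
\exists Y\;.\;P(X,Y)\equiv0\;\wedge\;\bigwedge_iQ_i(X,Y)\not\equiv0\;\wedge\;\theta(\ell(X,Y),y).
\end{equation}
Here $Y$ is a tuple of function variables, $P$ is a matrix, the $Q_i$ are rows, $\theta$ is a scalar formula, and $\ell(X,Y)$ is a tuple of values $(f_j(X,Y))(a_j)$ at rational points. We show that every subformula is effectively equivalent to a finite disjunction of basic formulas. Atomic formulas and identities are basic. The class of such disjunctions is closed under $\vee$, $\wedge$ and existential function quantifiers, and an existential scalar quantifier can be moved into $\theta$. It remains to treat the negation of \eqref{eq:basic}.

Let $M$ be the row module of $P$, let $N$ be its projection to the $Y$-components, and let $Q_i'$ be the projection of $Q_i$. Thus $\Sol(N)$ consists of the $Y$ with $P(0,Y)=0$. Put
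\[
I_i=\{h\in A\mid hQ_i'\in N\},\qquad d_i=\dim_\RR A/I_i\in\NN_0\cup\{\infty\}.
\]
We first remove $Y$ from the negated identities.

\emph{Finite $d_i$.} The monomials of total degree less than $d_i$ span $A/I_i$. So for $g\in\Sol(I_i)$, the vector of derivatives of $g$ of order less than $d_i$ satisfies a homogeneous linear ordinary differential equation along each line through $0$. If this vector vanishes at $0$, then $g=0$. (For $d_i=0$ we have $\Sol(I_i)=0$.) We claim that, whenever $P(X,Y)=0$, the equation $Q_i(X,Y)=0$ is equivalent to
\[
X\in\Sol\bigl((M+AQ_i)\cap A^q\bigr)\;\wedge\bigwedge_{|\beta|<d_i}\bigl(\partial^\beta Q_i(X,Y)\bigr)(0)=0 .
\]
The condition is clearly necessary. If it holds, Fact~\ref{fact:emp}(a) gives a $Y'$ with $P(X,Y')=0$ and $Q_i(X,Y')=0$. Then $Y-Y'\in\Sol(N)$, so $Q_i(X,Y)=Q_i'(Y-Y')$ lies in $\Sol(I_i)$, and therefore vanishes. This proves the claim. Substitute it for every $i$ with finite $d_i$, and distribute the disjunctions. In each resulting basic formula, these negated identities have become negated identities in $X$ alone, or conditions that we include in $\theta$ and $\ell$.

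\emph{Infinite $d_i$.} By Lemma~\ref{lem:dual}(c), the functional $g\mapsto(hg)(0)$ vanishes on $Q_i'\Sol(N)$ only if $h\in I_i$. Hence $Q_i'\Sol(N)$ has infinite dimension. The subspace $H=\{Y'\in\Sol(N)\mid\ell(0,Y')=0\}$ has finite codimension in $\Sol(N)$, so $Q_i'$ does not vanish on $H$. If $Y$ satisfies all conjuncts other than the negated identities with infinite $d_i$, then so does every element of $Y+H$. Each of those negated identities fails only on a proper affine subspace of $Y+H$, or nowhere. A real affine space is not a finite union of proper affine subspaces. So all these conjuncts can be deleted.

Negated identities in $X$ alone can be moved out of the quantifier, and their negations are basic. We are left with negating $\exists Y\;.\;P(X,Y)\equiv0\wedge\theta(\ell(X,Y),y)$. Let $U=\{\ell(0,Y')\mid Y'\in\Sol(N)\}$, which is a value space at rational points. By Fact~\ref{fact:emp}(a) and the observation about cosets, the negation is equivalent to
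\[
X\notin\Sol(M\cap A^q)\;\vee\;\exists Y\;.\;\bigl[P(X,Y)\equiv0\wedge\forall v\in U\;.\;\neg\theta(\ell(X,Y)+v,y)\bigr].
\]
This is a finite disjunction of basic formulas, which completes the induction.

For the whole sentence, the tuples $X$ and $y$ are empty. Remove the negated identities once more. Each remaining disjunct is equivalent to a scalar sentence $\exists v\in U\;.\;\theta(v)$, which we can decide.
\end{proof}

\section{Combination}
\label{sec:comb}

Consider the formula
\[
\partial_2X-\partial_1^2X\equiv0\;\wedge\;X(0,0)=1\;\wedge\;\forall x\in[-1,1]\;.\;X(x,1)^2<\tfrac12 ,
\]
which is satisfied by $X(x,t)=e^{-t}\cos x$. Its last conjunct is not anchored, so Theorem~\ref{thm:hom} does not apply. Its first conjunct is neither quantifier-free nor robust, so the termination guarantees of~\cite{Ratschan} do not apply either. We can nevertheless use the search with polynomial templates discussed there. For $d=0,1,2,\dots$, replace every function variable by a polynomial of degree at most $d$ with unknown real coefficients, and decide the resulting formula by Tarski's algorithm. Stop when it is satisfiable.

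\begin{theorem}
\label{thm:comb}
Let $\Sigma$ be a homogeneous conjunction of differential identities, let $\phi$ be quantifier-free, and let $\psi$ be a formula whose quantifiers are all scalar. Suppose that an assignment $\alpha$ satisfies $\Sigma\wedge\phi$, and that $\psi$ holds under every assignment that satisfies $\Sigma\wedge\phi$, agrees with $\alpha$ on the scalar variables, and lies in some fixed neighborhood of $\alpha$. Then $\Sigma\wedge\phi\wedge\psi$ has a model in which all functions are polynomials. Hence the search terminates and proves satisfiability.
\end{theorem}

\begin{proof}
We use the standard argument for simultaneous approximation and interpolation~\cite{Yamabe}, for each arity separately. Fix the coefficients and right-hand sides of $\Sigma$ at their values under $\alpha$. As in Lemma~\ref{lem:normal}, represent each right-hand side, of formal degree $d$, by an extra function $Z$ with $\partial^\gamma Z=0$ for $|\gamma|=d+1$. This gives a graded real module $N$. The functions assigned by $\alpha$, together with the right-hand sides, form a tuple $u\in\Sol(N)$.

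Let the continuous linear map $\ell:\Sol(N)\to\RR^r$ collect the following values: the app-terms at the anchors of $\Sigma\wedge\phi$, with the anchors fixed at their values under $\alpha$, and the derivatives of order at most $d$ of each $Z$ at $0$. By Lemma~\ref{lem:graded}, polynomial solutions are dense. So their image under $\ell$ is a dense subspace of the finite-dimensional space $\ell(\Sol(N))$, and hence all of it. Let $\sigma$ be a linear right inverse of $\ell$ on that space whose values are polynomial solutions. If polynomial solutions $g_i$ converge to $u$, then so do $g_i'=g_i+\sigma(\ell(u-g_i))$, and $\ell(g_i')=\ell(u)$. Under $g_i'$ the extra functions are unchanged. By induction on terms, so are the values of all terms of $\phi$ and of all terms $c_{i\beta}$ and $p_\gamma$ of $\Sigma$. Hence $g_i'$ satisfies $\Sigma\wedge\phi$, and for large $i$ it satisfies $\psi$ too.
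\end{proof}

If $\Sigma$ and $\phi$ are empty, the hypothesis is the semantic robustness of~\cite[Section~5]{Ratschan}, taken with the usual $C^k$-seminorms on compact sets. If only $\Sigma$ is empty, the theorem covers the function-algebraic conjunctions considered in~\cite[Section~7]{Ratschan}. For those, the search has to allow irrational coefficients, as the formula $X(0)^2=2$ shows.

\section{Discussion}
\label{sec:discussion}

One may hope for a common generalization of Theorems~\ref{thm:hom} and~\ref{thm:rat}, or for a richer class of atoms. The most direct attempts fail.

\begin{proposition}
\label{prop:limits}
Satisfiability is undecidable for
\begin{enumerate}[(a)]
\item anchored formulas whose coefficients are rational constants;
\item anchored formulas whose anchors are rational constants;
\item homogeneous anchored formulas, extended either by bound variables in anchors or by coefficients that are polynomials in $x$;
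\item homogeneous anchored formulas, extended by boundary conditions $\forall s\;.\;X(c,s)=0$ with rational $c$;
\item homogeneous anchored formulas, extended by allowing $\leq$ in place of $=$ in identities.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:class}(3). In the other cases we define $\NN_0$, $2\ZZ$ or $\pi\ZZ$ by a formula with the free variable $t$. As in the proof of that theorem, this gives a reduction from Hilbert's tenth problem.

(b) The formula $t=0\vee\exists X\;.\;\partial_1^2X+t^2X\equiv0\wedge X(0)=X(1)=0\wedge\partial_1X(0)=1$ defines $\pi\ZZ$.

(c) The formula $\exists X\;.\;X(1)=1\wedge\forall x\;.\;x\,\partial_1X(x)-tX(x)=0$ belongs to both extensions. It forces $X(x)=x^t$ for $x>0$, and smoothness at $0$ forces $t\in\NN_0$. Conversely, for $t\in\NN_0$ the monomial is a witness.

(d) Say that $X(\frac12,t)=X(\frac12,0)$ for every $X$ with $\partial_1^2X-\partial_2^2X\equiv0$ and $X(0,s)=X(1,s)=0$ for all $s$. By d'Alembert's formula, every such $X$ has period $2$ in its second argument. One of them is $\sin(\pi x)\cos(\pi s)$. So the statement defines $2\ZZ$.

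(e) Let $\eta(Y,b,v)$ say that for every $\varepsilon>0$ there is a $c$ with
\[
\forall x\;.\;Y(x)\leq v+\varepsilon+c(x-b)^2\quad\text{and}\quad\forall x\;.\;-Y(x)\leq-v+\varepsilon+c(x-b)^2 .
\]
This formula has no anchors. It implies $Y(b)=v$, and for bounded $Y$ the converse holds by continuity. Therefore
\[
X(0)=0\wedge\partial_1X(0)=1\wedge\forall b\,\exists v\;.\;\eta(X,b,v)\wedge\eta(\partial_1^2X,b,-v)
\]
holds exactly for $X=\sin$. Adding $X(t)=0$ and quantifying $X$ defines $\pi\ZZ$.
\end{proof}

In view of part (d), the decidable fragments are suited to questions about what a law implies for finitely many measurements. Examples are whether the measurements are consistent, whether they determine a coefficient, and which values they allow at another point. They do not provide a solver for boundary value problems.

\section{Conclusion}
\label{sec:conclusion}

The decidability of quantifier-free reasoning about smooth functions extends to anchored formulas with linear constant-coefficient equations and arbitrary quantifier alternation, provided that the operators are weighted homogeneous, or that the coefficients and anchors are rational constants. For quantifier-free reasoning modulo a fixed rational system with zero right-hand sides, the exponents of the system determine whether the problem is one of real algebra, is equivalent to the existential theory of real exponentiation, or is undecidable. We leave open the complexity of the decidable fragments, and the treatment of equations that are imposed on several different subsets of $\RR^n$.

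\begin{thebibliography}{99}

\bibitem{AP} N.~Abou El Wafa and A.~Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.

\bibitem{AHS} R.~Ait El Manssour, M.~H\"ark\"onen, and B.~Sturmfels. Linear PDE with constant coefficients. arXiv:2104.10146, 2021.

\bibitem{Aschenbrenner} M.~Aschenbrenner. Ideal membership in polynomial rings over the integers. \emph{J. Amer. Math. Soc.}, 17:407--441, 2004.

\bibitem{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem{Baker} A.~Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{Baur} W.~Baur. Elimination of quantifiers for modules. \emph{Israel J. Math.}, 25:64--70, 1976.

\bibitem{BCCOS} G.~Buriola, D.~Cantone, G.~Cincotti, E.~G. Omodeo, and G.~T. Spart\`a. Some decidability issues concerning $C^n$ real functions. \emph{CEUR Workshop Proceedings}, 3733, 2024.

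\bibitem{CF} J.-P. Calvi and L.~Filipsson. The polynomial projectors that preserve homogeneous differential relations: a new characterization of Kergin interpolation. \emph{East J. Approx.}, 10:441--454, 2004.

\bibitem{CCG} D.~Cantone, G.~Cincotti, and G.~Gallo. Decision algorithms for fragments of real analysis. I. Continuous functions with strict convexity and concavity predicates. \emph{J. Symbolic Comput.}, 41, 2006.

\bibitem{COS} D.~Cantone, E.~G. Omodeo, and G.~T. Spart\`a. Solvable (and unsolvable) cases of the decision problem for fragments of analysis. \emph{Rend. Istit. Mat. Univ. Trieste}, 44:313--348, 2012.

\bibitem{COW} V.~Chonev, J.~Ouaknine, and J.~Worrell. On the Skolem problem for continuous linear dynamical systems. In \emph{ICALP}, 2016.

\bibitem{Eisenbud} D.~Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{GKC} S.~Gao, S.~Kong, and E.~M. Clarke. Satisfiability modulo ODEs. In \emph{FMCAD}, 2013.

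\bibitem{Hermann} G.~Hermann. Die Frage der endlich vielen Schritte in der Theorie der Polynomideale. \emph{Math. Ann.}, 95:736--788, 1926.

\bibitem{Hormander} L.~H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, third edition, 1990.

\bibitem{Kergin} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29:278--293, 1980.

\bibitem{LPY} G.~Lafferriere, G.~J. Pappas, and S.~Yovine. Symbolic reachability computation for families of linear vector fields. \emph{J. Symbolic Comput.}, 32:231--253, 2001.

\bibitem{MW} A.~Macintyre and A.~J. Wilkie. On the decidability of the real exponential field. In \emph{Kreiseliana}, pages 441--467. A~K Peters, 1996.

\bibitem{Matiyasevich} Y.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{NW} F.~J. Narcowich and J.~D. Ward. Generalized Hermite interpolation via matrix-valued conditionally positive definite functions. \emph{Math. Comp.}, 63:661--687, 1994.

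\bibitem{NY} D.~Novikov and S.~Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Ann. Inst. Fourier}, 49:563--609, 1999.

\bibitem{Oberst} U.~Oberst. Multidimensional constant linear systems. \emph{Acta Appl. Math.}, 20:1--175, 1990.

\bibitem{Petersson} H.~Petersson. Interpolation spaces for PDE-preserving projectors on Hilbert--Schmidt entire functions. \emph{Rocky Mountain J. Math.}, 34(3), 2004.

\bibitem{Ratschan} S.~Ratschan. Deciding predicate logical theories of real-valued functions. In \emph{MFCS 2023}, LIPIcs 272, pages 76:1--76:15. Section numbers refer to the extended version, arXiv:2306.16505.

\bibitem{Rutman} E.~W. Rutman. Gr\"obner bases and primary decomposition of modules. \emph{J. Symbolic Comput.}, 14:483--503, 1992.

\bibitem{SAH} R.~M. Solovay, R.~D. Arthan, and J.~Harrison. Some new results on decidability for elementary algebra and geometry. \emph{Ann. Pure Appl. Logic}, 163:1765--1802, 2012.

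\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{Yamabe} H.~Yamabe. On an extension of the Helly's theorem. \emph{Osaka Math. J.}, 2:15--17, 1950.

\end{thebibliography}

\end{document}
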